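# THE LIMIT DYNAMICS OF A VISCOSITY ALGORITHM FOR QUASIMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Thong proved that an inertial viscosity subgradient extragradient method converges strongly for a class of quasimonotone variational inequalities whose operator has no zero on the feasible set. We keep his other hypotheses, allow zeros, and study the flow that a run approaches when time is measured by the sum of the viscosity weights. For runs that are relatively compact and uniformly continuous in this time, we obtain a complete classification. In any Hilbert space of dimension at least two, a flow on a compact metric space occurs if and only if it is chain transitive and its set of rest points embeds in the real line. Necessity holds for all admissible parameters. The examples use harmonic weights, a linear contraction and sufficiently small inertial bounds. In infinite dimensions their cluster sets are homeomorphic to the prescribed phase space. We also show that, even under all of Thong's hypotheses, there is no uniform bound on the number of fluctuations of the iterates.*

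**Keywords:** Viscosity method, quasimonotone mapping, variational inequality problem, chain transitive flow, Bebutov–Kakutani theorem.

**MSC2020:** 47J20, 47J25, 37B20, 54C65.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F:H\to H$. The variational inequality (VI) asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{1}$$

We write $S$ for its solution set, and $S_D$ for the set of $x^*\in C$ such that $\langle Fx,x-x^*\rangle\ge0$ for all $x\in C$. We work with the four conditions of Thong [19].

**Condition 1.1.** *$S_D$ is nonempty.*

**Condition 1.2.** *$F$ is Lipschitz continuous on $H$.*

**Condition 1.3.** *If $x_n\in C$ and $x_n\rightharpoonup x$, then $Fx_n\rightharpoonup Fx$.*

**Condition 1.4.** *$F$ is quasimonotone: for $x,y\in H$, $\langle Fx,y-x\rangle>0$ implies $\langle Fy,y-x\rangle\ge0$.*

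The extragradient method [15] and its subgradient variants [8, 10] are usually made strongly convergent by adding Halpern's anchor [12] or Moudafi's viscosity term [18]. For quasimonotone operators, the main difficulty is that $F$ may have zeros in $C\setminus S_D$. Liu and Yang [16] proved weak convergence of unanchored methods when there are finitely many such zeros. Wang, Liu and Yang [20] replaced finiteness by a separation condition, and obtained strong convergence under a further assumption on the iterates. Strongly convergent inertial schemes were studied in [1] and [19]. The theorem of [19] assumes Conditions 1.1–1.4 and

$$Fx\neq0\quad\forall x\in C. \tag{2}$$

It states that the iterates converge in norm to the point $p=P_{S_D}f(p)$, where $f$ is the viscosity contraction.

These results restrict the zeros in order to obtain convergence. We ask the complementary question: *without (2), how much does quasimonotonicity still constrain the viscosity iterates?*

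We interpolate a run in the time $\beta_1+\dots+\beta_{n-1}$, where $\beta_n$ are the viscosity weights, and consider the limits of its translates. If the interpolated run is uniformly continuous and relatively compact, these limits form a compact flow, the *limit flow*. Strong convergence means that this flow is a single point. We prove the following.

* One restriction survives. For fixed $F$, $C$ and $f$, all limits of strongly convergent runs, and all rest points of limit flows, lie in one compact set homeomorphic to a subset of $\mathbb R$ (Theorem 3.1).
* Apart from chain transitivity, which every limit flow has, there is no other restriction when $\dim H\ge2$ (Theorems 3.2 and 3.3). The construction requires $f(x)=\kappa x$, harmonic weights and small inertial bounds (Condition 3.1). It works for all step size parameters and all starting points outside a slab. For example, in $\ell^2$ the cluster set of a run can be homeomorphic to $K\times\mathbb S^1$ for any metric continuum $K$.
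* Even when (2) holds, the number of fluctuations of a fixed size cannot be bounded in terms of the Lipschitz constant, $C$, $S_D$, the starting points and the parameters (Corollary 3.1).

We know of no earlier classification of this kind for an anchored method. A universality theorem for a different dynamics, learning in matrix games, appears in [2].

Several of our tools are borrowed. The interpolation comes from stochastic approximation [5, 6], and the concatenation of chains in Lemma 3.2 follows [6, 7]. The local Minty argument in Theorem 3.1 is in the spirit of [4]. Recovering a signal from a family of stable filters is an idea from observer theory [3]. The two halves of the classification match because of theorems of Bebutov and Kakutani [13] and of van Mill and Wattel [17].

Section 2 states the topological results we need. Section 3 contains the algorithm and all proofs, and Section 4 lists what remains open.

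## 2. Preliminaries

The metric projection onto a nonempty closed convex set $Q\subset H$ satisfies

$$\langle x-P_Qx,\,y-P_Qx\rangle\le0\quad\forall x\in H,\ y\in Q. \tag{3}$$

**Definition 2.1.** *A compact flow $(M,\Phi)$ is a continuous action $(t,m)\mapsto\Phi_tm$ of $\mathbb R$ on a nonempty compact metric space $(M,d)$.*

(1) *A point $m$ is a rest point if $\Phi_tm=m$ for all $t$.*

(2) *A $\delta$-chain from $m$ to $m'$ consists of points $m=m_0,\dots,m_k=m'$, $k\ge1$, and times $\ell_i\ge1$ with $d(\Phi_{\ell_i}m_i,m_{i+1})<\delta$ for $0\le i<k$. The flow is chain transitive if such a chain exists for all $m,m'\in M$ and $\delta>0$.*

(3) *Two flows are conjugate if some homeomorphism between their spaces commutes with the actions.*

We give $C(\mathbb R,H)$ and $C(\mathbb R,[1,2])$ the topology of uniform convergence on bounded intervals, and let $\mathbb R$ act by the shifts $(\sigma_r\xi)(t)=\xi(t+r)$. The set of all limits of sequences $\sigma_{r_k}\xi$ with $r_k\to+\infty$ is denoted by $\omega(\xi)$.

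The first lemma combines the Arzelà–Ascoli theorem with the chain transitivity of limit sets of precompact orbits.

**Lemma 2.1.** ([5, Section 5]) *If $\xi$ is uniformly continuous and has relatively compact range, then $\{\sigma_r\xi:r\in\mathbb R\}$ is relatively compact and $(\omega(\xi),\sigma)$ is a chain transitive compact flow.*

**Lemma 2.2.** (Bebutov–Kakutani [13]; see [11, Theorem 1.1]) *Let $(M,\Phi)$ be a compact flow whose set of rest points is homeomorphic to a subset of $\mathbb R$. Then there is a continuous $g:M\to[1,2]$ such that distinct points $m$ give distinct functions $t\mapsto g(\Phi_tm)$.*

**Lemma 2.3.** ([17]) *Let $R$ be a compact metric space. Suppose there is a continuous map $\rho:R\times R\to R$ with $\rho(x,y)=\rho(y,x)\in\{x,y\}$. Then the topology of $R$ is induced by a linear order. Consequently, $R$ is homeomorphic to a subset of $\mathbb R$.*

The last assertion holds because a second countable ordered space carries a continuous strictly increasing real function [9].

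## 3. Main results

We first recall the method.

**Algorithm 3.1.** ([19])

**Initialization:** *Take a contraction $f:H\to H$ with constant $\kappa\in[0,1)$, points $s_0,s_1\in H$, and numbers $\alpha,\tau_1>0$, $\mu\in(0,1)$, $\gamma\in(0,2)$. Take sequences $\theta_n\ge0$, $\beta_n\in(0,1)$, $\epsilon_n>0$ with*

$$\sum\theta_n<\infty,\qquad\beta_n\to0,\qquad\sum\beta_n=\infty,\qquad\epsilon_n=o(\beta_n).$$

**Step 1.** *Put $\alpha_n=\min\{\alpha,\epsilon_n/\|s_n-s_{n-1}\|\}$, with $\alpha_n=\alpha$ if $s_n=s_{n-1}$, and*

$$w_n=s_n+\alpha_n(s_n-s_{n-1}),\qquad v_n=P_C(w_n-\tau_nFw_n).$$

**Step 2.** *Put $\Delta_n=w_n-v_n-\tau_n(Fw_n-Fv_n)$ and $\eta_n=\langle w_n-v_n,\Delta_n\rangle/\|\Delta_n\|^2$, with $\eta_n=0$ if $\Delta_n=0$. Let*

$$T_n=\{x:\langle w_n-\tau_nFw_n-v_n,x-v_n\rangle\le0\},\qquad z_n=P_{T_n}(w_n-\gamma\tau_n\eta_nFv_n).$$

**Step 3.** *Put*

$$s_{n+1}=(1-\beta_n)z_n+\beta_nf(z_n),\qquad\tau_{n+1}=\min\left\{\frac{\mu\|w_n-v_n\|}{\|Fw_n-Fv_n\|},(1+\theta_n)\tau_n\right\},$$

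*where the first entry of the minimum is omitted if $Fw_n=Fv_n$.*

**Remark 3.1.** The ranges of $\mu$ and $\gamma$, and the weight $\beta_n$ in front of $f(z_n)$, are those used in the proofs of [19]. A *run* is an infinite sequence $\{s_n\}$ produced by these formulas. The stopping test of [19], namely $w_n=v_n$ or $Fw_n=0$, only truncates a run; see Remark 3.3. We always have $\|w_n-s_n\|\le\epsilon_n$, and we write $\lambda=1-\kappa$.

**Definition 3.1.** *Let $t_1=0$ and $t_{n+1}=t_n+\beta_n$. Define $s:\mathbb R\to H$ by $s(t_n)=s_n$, affine interpolation between these times, and $s(t)=s_1$ for $t\le0$. The run is regular if $s$ is uniformly continuous and has relatively compact range. In that case $(\omega(s),\sigma)$ is its limit flow.*

The cluster set of a regular run is $\{\xi(0):\xi\in\omega(s)\}$, and the rest points of its limit flow are the constant functions in $\omega(s)$. A run converges strongly if and only if it is regular and $\omega(s)$ is a single point.

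We need the basic estimate of [19] for test points that may lie outside $S_D$.

**Lemma 3.1.** *Assume Condition 1.2. For every run, $\tau_n\to\tau>0$, and there are $n_0$ and $c_0>0$ with the following property. If $n\ge n_0$, $y\in C$ and $\langle Fv_n,v_n-y\rangle\ge0$, then*

$$\|z_n-y\|^2\le\|w_n-y\|^2-c_0\|w_n-v_n\|^2. \tag{4}$$

*Proof.* Let $L>0$ be a Lipschitz constant of $F$. The sequence $\tau_n/\prod_{k<n}(1+\theta_k)$ is nonincreasing and $\tau_n\ge\min\{\mu/L,\tau_1\}$, so $\tau_n\to\tau>0$.

Fix $\nu\in(\mu,1)$. For large $n$ we have $\tau_n\|Fw_n-Fv_n\|\le\nu\|w_n-v_n\|$, and hence

$$\langle w_n-v_n,\Delta_n\rangle\ge(1-\nu)\|w_n-v_n\|^2,\qquad\|\Delta_n\|\le(1+\nu)\|w_n-v_n\|.$$

Thus $\eta_n\ge0$ and $\eta_n\|\Delta_n\|\ge\frac{1-\nu}{1+\nu}\|w_n-v_n\|$. Since $y\in C\subset T_n$, inequality (3) gives

$$\|z_n-y\|^2\le\|w_n-y\|^2-\|w_n-z_n\|^2-2\gamma\eta_n\tau_n\langle Fv_n,z_n-y\rangle.$$

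The assumption on $y$ and the inclusion $z_n\in T_n$ give

$$\tau_n\langle Fv_n,z_n-y\rangle\ge\tau_n\langle Fv_n,z_n-v_n\rangle\ge\langle\Delta_n,z_n-v_n\rangle=\eta_n\|\Delta_n\|^2-\langle\Delta_n,w_n-z_n\rangle.$$

Substituting and completing the square, we obtain

$$\|z_n-y\|^2\le\|w_n-y\|^2-\gamma(2-\gamma)\eta_n^2\|\Delta_n\|^2,$$

which implies (4). □

Our first theorem shows what remains of the selection rule $p=P_{S_D}f(p)$ when (2) is dropped.

**Theorem 3.1.** *Assume Conditions 1.1, 1.2 and 1.4. There is a compact set $R\subset C$, depending only on $F$, $C$ and $f$ and homeomorphic to a subset of $\mathbb R$, such that for every run of Algorithm 3.1 each constant function in $\omega(s)$ has its value in $R$. In particular, $R$ contains the limit of every strongly convergent run.*

*Proof.* Put $a(x,y)=\langle f(x)-x,y-x\rangle$. Since $f$ is a contraction,

$$a(x,y)+a(y,x)=\|x-y\|^2-\langle f(x)-f(y),x-y\rangle\ge\lambda\|x-y\|^2. \tag{5}$$

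Let $R$ be the set of $x\in C$ such that, for every $y\in C$,

$$\langle Fv,v-y\rangle\ge0\text{ for all }v\in C\text{ in some neighbourhood of }x\quad\Longrightarrow\quad a(x,y)\le0. \tag{6}$$

The set $R$ is closed, because $a$ is continuous and an open neighbourhood of $x$ is also a neighbourhood of all nearby points. Fix $p\in S_D$.

**Claim 1.** *If $\sigma_{r_k}s$ tends to a constant $x$ and $r_k\to\infty$, then $x\in R$.*

Let $I_k=\{n:r_k\le t_n<r_k+1\}$. This is a block of consecutive integers, and $\sum_{n\in I_k}\beta_n\to1$. All limits below are taken as $k\to\infty$, uniformly in $n\in I_k$.

We have $s_n\to x$, $s_{n+1}\to x$ and $w_n\to x$. Also $z_n\to x$, since

$$\|s_{n+1}-x\|\ge(1-2\beta_n)\|z_n-x\|-\beta_n\|f(x)-x\|.$$

Inequality (4) with $y=p$ now gives $w_n-v_n\to0$. Hence $v_n\to x$ and $x\in C$.

Suppose $y\in C$ satisfies the left side of (6). For large $k$, inequality (4) gives $\|z_n-y\|\le\|s_n-y\|+\epsilon_n$. Therefore

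$$\begin{aligned}\|s_{n+1}-y\|^2&=\|z_n-y\|^2-2\beta_na(z_n,y)+\beta_n^2\|f(z_n)-z_n\|^2\\&\le\|s_n-y\|^2-2\beta_na(x,y)+o(\beta_n).\end{aligned}$$

Summing over $I_k$ and letting $k\to\infty$ yields $a(x,y)\le0$.

**Claim 2.** *For all $x,x'\in R$,*

$$\min\{a(x,x'),a(x',x)\}\le0. \tag{7}$$

Suppose $a(x,x')>0$. Then $U=\{y:a(x,y)>0\}$ is an open neighbourhood of $x'$. Let $y\in U\cap C$. By (6) there are points $u_k\in C$ with $u_k\to x$ and $\langle Fu_k,y-u_k\rangle>0$. Quasimonotonicity gives $\langle Fy,y-u_k\rangle\ge0$. Passing to the limit,

$$\langle Fy,y-x\rangle\ge0\quad\forall y\in U\cap C.$$

Now (6), applied at $x'$ with the test point $x$, gives $a(x',x)\le0$.

**Claim 3.** *$R$ is compact.*

For $x\in R$ we have $a(x,p)\le0$ by (6). Then (5) gives $\lambda\|x-p\|\le\|f(p)-p\|$, so $R$ is bounded. Given a sequence in $R$, pass to a subsequence $\{x_k\}$ with

$$x_k\rightharpoonup\bar x,\qquad f(x_k)-x_k\rightharpoonup u,\qquad\langle f(x_k)-x_k,x_k\rangle\to l.$$

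Put

$$A_j=\lim_ka(x_j,x_k)=\langle f(x_j)-x_j,\bar x-x_j\rangle,\qquad B_j=\lim_ka(x_k,x_j)=\langle u,x_j\rangle-l.$$

Both sequences tend to $\langle u,\bar x\rangle-l$. This number is nonpositive, because $\min\{A_j,B_j\}\le0$ by (7). By (5) and the weak lower semicontinuity of the norm, $\lambda\|x_j-\bar x\|^2\le A_j+B_j$. Hence $x_j\to\bar x$, and $\bar x\in R$ since $R$ is closed.

**Claim 4.** *$R$ is homeomorphic to a subset of $\mathbb R$.*

By (5) and (7), for distinct $x,x'\in R$ exactly one of $a(x,x')$ and $a(x',x)$ is positive. Put $\rho(x,x')=x$ if $a(x,x')>0$, and $\rho(x,x')=x'$ otherwise. This map is symmetric. It is continuous off the diagonal because a strict inequality persists under small perturbations. It is continuous on the diagonal because $\rho(x,x')\in\{x,x'\}$. Lemma 2.3 applies. □

**Remark 3.2.** If $f\equiv u$, the embedding is explicit. In this case (7) gives

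$$\|x-x'\|^2\le\big|\,\|x-u\|^2-\|x'-u\|^2\,\big|\quad\forall x,x'\in R.$$

A possible limit is therefore determined by its distance from the anchor.

For the converse we use the following parameters, in addition to the requirements of Algorithm 3.1.

**Condition 3.1.** *$f(x)=\kappa x$, and for some $c\in(0,1/\lambda]$,*

$$\beta_n=\frac cn+O(n^{-2}),\qquad\sum_nn^{c\lambda}\epsilon_n<\infty.$$

This covers $\beta_n=1/(n+1)$ and $\epsilon_n=(n+1)^{-2}$ with any $\kappa\in(0,1)$. It also covers Halpern's choice $f=0$, $\beta_n=1/(n+1)$, with $\epsilon_n=(n+1)^{-3}$.

Put $\Pi_n=\prod_{k<n}(1-\lambda\beta_k)$. Under Condition 3.1 there are constants $c_1,c_2$ with

$$t_n=c\log n+c_1+o(1),\qquad\log\Pi_n=-\lambda t_n+c_2+o(1). \tag{8}$$

In particular, $E:=\sum_n\epsilon_n/\Pi_n$ is finite.

We first encode a flow in one scalar function.

**Lemma 3.2.** *Let $(M,\Phi)$ be a chain transitive compact flow whose set of rest points is homeomorphic to a subset of $\mathbb R$. There is a Lipschitz function $\psi:\mathbb R\to[1,2]$ such that $(\omega(\psi),\sigma)$ is conjugate to $(M,\Phi)$ and every element of $\omega(\psi)$ is real analytic.*

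*Proof.* Take $g$ from Lemma 2.2 and write $g_m(t)=g(\Phi_tm)$. Let $G(t)=\pi^{-1/2}e^{-t^2}$ and $\chi_m=G*g_m$. Each $\chi_m$ is real analytic with values in $[1,2]$. Convolution with $G$ is injective on bounded continuous functions, since the Fourier transform of $G$ is smooth and has no zero. It also commutes with shifts and preserves bounded, locally uniform convergence. Hence $m\mapsto\chi_m$ is a conjugacy of $M$ onto its image.

Choose a sequence in $M$ in which each point of a countable dense set appears infinitely often. Join its $k$th term to the next by a $1/k$-chain, and concatenate these chains. We obtain points $m_i$ and times $\ell_i\ge1$ such that $d(\Phi_{\ell_i}m_i,m_{i+1})\to0$ and every point of $M$ is a cluster point of $\{m_i\}$. Set $u_0=0$ and $u_{i+1}=u_i+\ell_i$, and define

$$m(t)=\Phi_{t-u_i}m_i\quad(u_i\le t<u_{i+1}),\qquad m(t)=\Phi_tm_0\quad(t<0).$$

Fix $T>0$. An interval $[r-T,r+T]$ contains at most $2T+1$ of the times $u_i$, and the jumps at these times tend to zero as $r\to\infty$. Since $\Phi$ is uniformly continuous on $[-T,T]\times M$,

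$$\sup_{|t|\le T}d\big(m(r+t),\Phi_tm(r)\big)\to0\quad(r\to\infty). \tag{9}$$

Let $\psi=G*(g\circ m)$. It takes values in $[1,2]$ and satisfies $|\psi'|\le2\|G'\|_{L^1}$. By (9), $\sigma_r\psi-\chi_{m(r)}\to0$ locally uniformly. Hence $\omega(\psi)=\{\chi_m:m\in M\}$. □

**Theorem 3.2.** *Let $\dim H\ge2$, let $e_0\in H$ be a unit vector, and fix $\kappa\in[0,1)$ and $c\in(0,1/\lambda]$. Let $(M,\Phi)$ be a chain transitive compact flow whose set of rest points is homeomorphic to a subset of $\mathbb R$. Then there is a mapping $F$ satisfying Conditions 1.1–1.4 with $C=H$ and having the following property. For all parameters satisfying Condition 3.1 with these $\kappa$ and $c$, and all $s_0,s_1$ with $|\langle s_1,e_0\rangle|>E$:*

(i) *the run is regular and its limit flow is conjugate to $(M,\Phi)$;*

(ii) *if $\dim H=\infty$, the cluster set of $\{s_n\}$ is homeomorphic to $M$.*

In the construction, $F$ has no component along $e_0$. The viscosity term makes this coordinate decay at a known rate, so it serves as a clock. The operator reads the clock and applies the signal $\psi$ to the other coordinates, with a strength of order $\beta_n$.

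*Proof.* Let $J=\{1,\dots,\dim H-1\}$ in finite dimensions and $J=\{1,2,\dots\}$ otherwise. Choose orthonormal vectors $e_j\perp e_0$, $j\in J$, and put

$$Dx=\sum_{j\in J}\frac1j\langle x,e_j\rangle e_j,\qquad q=\sum_{j\in J}2^{-j}e_j.$$

The operator $D$ is compact and positive semidefinite, $\|D\|=1$, and $\|q\|<1$. With $\psi$ from Lemma 3.2, define

$$\varphi(h)=|h|^{1/(c\lambda)}\,\psi\big(-\lambda^{-1}\log|h|\big)\quad(0<|h|\le1),$$

and set $\varphi(0)=0$ and $\varphi(h)=\psi(0)$ for $|h|>1$. Let $B$ be the closed unit ball, and define

$$Fx=\varphi(\langle x,e_0\rangle)\,P_B\big(D(x-q)\big). \tag{10}$$

**Claim 1.** *Conditions 1.1–1.4 hold.*

We have $0\le\varphi\le2$, and $\varphi$ is Lipschitz because $1/(c\lambda)\ge1$ and $\psi$ is bounded and Lipschitz. So $F$ is a product of bounded Lipschitz maps, and is Lipschitz. Since $D$ is compact, $x_n\rightharpoonup x$ implies $Fx_n\to Fx$.

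At each point, $Fx$ is a nonnegative multiple of $D(x-q)$. Hence $q\in S_D$. Moreover, if $\langle Fx,y-x\rangle>0$, then

$$\langle D(y-q),y-x\rangle\ge\langle D(x-q),y-x\rangle>0,$$

and so $\langle Fy,y-x\rangle\ge0$.

**Claim 2.** *Put $h_n=\langle w_n,e_0\rangle$. Then $h_n\ne0$ for all $n$, and there are $b>0$ and $r_0\in\mathbb R$ with*

$$\gamma\tau_n\varphi(h_n)=\beta_n\big(b\,\psi(t_n+r_0)+o(1)\big). \tag{11}$$

Since $C=H$, we have $T_n=H$, $\Delta_n=\tau_nFv_n$, and

$$v_n=w_n-\tau_nFw_n,\qquad z_n=w_n-\gamma\tau_n\eta_nFv_n,\qquad s_{n+1}=(1-\lambda\beta_n)z_n. \tag{12}$$

The values of $F$ are orthogonal to $e_0$, so $\langle v_n,e_0\rangle=\langle z_n,e_0\rangle=h_n$. From $\|w_n-s_n\|\le\epsilon_n$ we get

$$|h_1-\langle s_1,e_0\rangle|\le\epsilon_1,\qquad\left|\frac{h_{n+1}}{\Pi_{n+1}}-\frac{h_n}{\Pi_n}\right|\le\frac{\epsilon_{n+1}}{\Pi_{n+1}}.$$

Thus $h_n/\Pi_n$ converges, and $|h_n|/\Pi_n\ge|\langle s_1,e_0\rangle|-E>0$. By (8), there is $r_0$ with

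$$-\lambda^{-1}\log|h_n|=t_n+r_0+o(1).$$

Using (8) again, $n|h_n|^{1/(c\lambda)}$ has a positive limit. Since $n\beta_n\to c$, $\tau_n\to\tau>0$ and $\psi$ is Lipschitz, (11) follows.

**Claim 3.** *The run is bounded, and*

$$\frac{s_{n+1}-s_n}{\beta_n}=-\lambda s_n-b\,\psi(t_n+r_0)D(s_n-q)+o(1). \tag{13}$$

By (4) with $y=q$ and by (12), for large $n$,

$$\|s_{n+1}-q\|\le(1-\lambda\beta_n)\|s_n-q\|+\lambda\beta_n\|q\|+\epsilon_n.$$

As $\sum\beta_n=\infty$ and $\epsilon_n=o(\beta_n)$, this gives $\limsup\|s_n-q\|\le\|q\|<1$. Also $\|w_n-v_n\|\le\tau_n\varphi(h_n)=O(\beta_n)$. So for large $n$ the projection in (10) is inactive at $w_n$ and $v_n$, and

$$Fw_n=\varphi(h_n)D(w_n-q),\qquad\|Fw_n-Fv_n\|\le\varphi(h_n)\|w_n-v_n\|=O(\beta_n^2).$$

By the definition of $\eta_n$, the vector $\eta_nFv_n$ is the orthogonal projection of $Fw_n$ onto the span of $Fv_n$. Hence $\|\eta_nFv_n-Fw_n\|\le\|Fv_n-Fw_n\|=O(\beta_n^2)$. Together with (11) and (12), this yields

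$$z_n=s_n-\beta_nb\,\psi(t_n+r_0)D(s_n-q)+o(\beta_n).$$

Multiplying by $1-\lambda\beta_n$ proves (13).

For $\chi\in C(\mathbb R,[1,2])$, define

$$X_\chi(t)=q-\int_0^\infty\lambda e^{-\lambda u}\exp\Big(-b\Big(\int_{t-u}^t\chi\Big)D\Big)q\,du. \tag{14}$$

The operator exponential has norm at most one, so the tails of this integral are uniformly small. Therefore $\chi\mapsto X_\chi$ is continuous into $C(\mathbb R,H)$. It also commutes with shifts.

**Claim 4.** *The run is regular, and $\omega(s)=\{X_\chi:\chi\in\omega(\psi)\}$.*

By Claim 3, $s$ is Lipschitz. Since $\beta_n\to0$, the function $y=q-s$ satisfies, for $t>0$ outside $\{t_n\}$,

$$y'(t)=\lambda q-\big(\lambda I+b\,\psi(t+r_0)D\big)y(t)+e(t),$$

where $e$ is bounded and $e(t)\to0$. The operators $\lambda I+b\psi(t+r_0)D$ commute with one another. The evolution operator of the homogeneous equation from time $t-u$ to time $t$ is therefore

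$$e^{-\lambda u}\exp\Big(-b\Big(\int_{t+r_0-u}^{t+r_0}\psi\Big)D\Big),$$

and its norm is at most $e^{-\lambda u}$. In the variation of constants formula, the contributions of $y(0)$ and $e$ tend to zero. Comparing with (14), we get

$$\|s(t)-X_\psi(t+r_0)\|\to0\quad(t\to\infty). \tag{15}$$

The translates of $\psi$ are relatively compact by Lemma 2.1. Hence $X_\psi$ has relatively compact range, and $\omega(X_\psi)=\{X_\chi:\chi\in\omega(\psi)\}$. The claim follows from (15).

**Claim 5.** *The map $\chi\mapsto X_\chi$ is injective.*

By (14), the function $y_1(t)=\langle q-X_\chi(t),e_1\rangle$ is continuously differentiable, and

$$y_1\ge\frac{\lambda}{2(\lambda+2b)}>0,\qquad y_1'=\frac\lambda2-(\lambda+b\chi)y_1. \tag{16}$$

So $y_1$ determines $\chi$. Since $\omega(\psi)$ is compact, Claims 4 and 5 show that $\omega(s)$ is conjugate to $\omega(\psi)$. This proves (i).

**Claim 6.** *If $\dim H=\infty$, the single vector $X_\chi(0)$ determines $\chi\in\omega(\psi)$.*

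Put $W(u)=\int_{-u}^0\chi$. This is an increasing homeomorphism of $[0,\infty)$ with $W(u)\le2u$. The function

$$\Lambda(\zeta)=\int_0^\infty\lambda e^{-\lambda u}e^{-\zeta W(u)}\,du$$

is holomorphic for $\operatorname{Re}\zeta>-\lambda/2$. By (14),

$$\Lambda(b/j)=2^j\langle q-X_\chi(0),e_j\rangle\quad\forall j\ge1.$$

The points $b/j$ accumulate at $0$, so $X_\chi(0)$ determines $\Lambda$.

Now $\Lambda$ is the Laplace transform of the probability measure on $[0,\infty)$ that gives $(w,\infty)$ the mass $\exp(-\lambda W^{-1}(w))$. By uniqueness of the Laplace transform, $\Lambda$ determines $W$, and hence $\chi$ on $(-\infty,0]$. As $\chi$ is real analytic, it is determined on all of $\mathbb R$.

Thus $\chi\mapsto X_\chi(0)$ is a homeomorphism of $\omega(\psi)$ onto the cluster set. This proves (ii). □

**Remark 3.3.** In these runs, (15), (16) and $h_n\ne0$ show that $Fw_n\ne0$, and hence $w_n\ne v_n$, for all large $n$. Deleting finitely many initial steps preserves Condition 3.1 and the limit flow, and gives a run in which the stopping test of [19] is never met. All cluster points lie in $e_0^\perp$, where $F$ vanishes, so they solve (1). What can fail is the convergence of the sequence.

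We can now state the classification.

**Theorem 3.3.** *Let $\dim H\ge2$. For a compact flow $(M,\Phi)$, the following are equivalent.*

(a) *It is conjugate to the limit flow of a regular run of Algorithm 3.1, for some admissible parameters and some problem in $H$ satisfying Conditions 1.1–1.4.*

(b) *It is chain transitive, and its set of rest points is homeomorphic to a possibly empty subset of $\mathbb R$.*

*Proof.* Assume (a). Lemma 2.1 gives chain transitivity. Evaluation at $0$ embeds the rest points of $\omega(s)$ in the set $R$ of Theorem 3.1, so (b) holds. The converse is Theorem 3.2. □

**Example 3.1.**

(1) Let $K$ be a compact connected metric space. Rotation of the second factor of $K\times\mathbb S^1$ is chain transitive and has no rest point. So some run in $\ell^2$ has cluster set homeomorphic to $K\times\mathbb S^1$.

(2) The suspension of a full shift is chain transitive and has no rest point. So limit flows of positive entropy occur already for $H=\mathbb R^2$.

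(3) Rotation of $\mathbb S^2$ about an axis is a limit flow. The rotation $(\zeta_1,\zeta_2)\mapsto(e^{it}\zeta_1,\zeta_2)$ of $\mathbb S^3\subset\mathbb C^2$ is also chain transitive, but it is not a limit flow, because its rest points form a circle.

(4) Any nonempty compact $K\subset\mathbb R$ can be placed in a circle. The flow $\dot\vartheta=\operatorname{dist}(\vartheta,K)$ on that circle is chain transitive with rest set $K$. So the topological conclusion of Theorem 3.1 cannot be strengthened.

The construction also limits what can be proved when (2) does hold. For Halpern's iteration of a nonexpansive map with weights $1/(n+1)$, Kohlenbach [14] bounded, independently of the map, how soon a window of prescribed length with small oscillation must occur. No such bound exists in the setting of [19].

**Corollary 3.1.** *There are a half-plane $C\subset\mathbb R^2$, admissible parameters, starting points, numbers $L,\varepsilon>0$ and an integer $K\ge2$ with the following property. For every $N$ there is an $L$-Lipschitz mapping $F_N$ that satisfies Conditions 1.1–1.4 and (2), has $S_D=\partial C$, and whose run satisfies*

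$$\operatorname{diam}\{s_n,s_{n+1},\dots,s_{Kn}\}\ge\varepsilon\quad\text{for }n=1,\dots,N. \tag{17}$$

*Proof.* Apply Theorem 3.2 in $\mathbb R^2$ to the unit speed rotation of $\mathbb R/\mathbb Z$, and fix one of its runs. By (15) and (16), there is $\delta>0$ such that

$$v_n\in C:=\{x:\langle q-x,e_1\rangle\ge\delta\}$$

for all large $n$. Delete an initial segment, as in Remark 3.3, so that this holds for all $n$.

The set $\omega(s)$ consists of the translates of a nonconstant $1$-periodic function. So there is $\varepsilon>0$ with $\operatorname{diam}s([r,r+1])\ge\varepsilon$ for all large $r$. By (8), $t_{Kn}-t_n\to c\log K$. If $c\log K>1$, the inequality in (17) therefore holds for all $n\ge n_1$, for some $n_1$. After replacing $K$ by $Kn_1$, it holds for all $n\ge1$.

Let $\delta_N=\min_{n\le KN}\varphi(h_n)>0$, and define $F_N$ by (10) with $\max\{\varphi,\delta_N\}$ in place of $\varphi$. As in Claim 1 of Theorem 3.2, Conditions 1.2–1.4 hold, with a Lipschitz constant independent of $N$. On $C$, the vector $F_Nx$ is a positive multiple of $-e_1$. This gives (2) and $S_D=\partial C$.

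For $n\le KN$, the mappings $F_N$ and $F$ agree at $w_n$ and $v_n$, and $w_n-\tau_nFw_n=v_n$ already lies in $C$. By induction, the first $KN$ steps for the problem $(F_N,C)$ coincide with those for $(F,\mathbb R^2)$. This proves (17). □

## 4. Conclusions

Under the nonvanishing assumption (2), the limit flow of Algorithm 3.1 is one point. Without it, in dimension at least two, the limit flows of regular runs are exactly the chain transitive compact flows whose rest points embed in the line. Any extension of the convergence theorem of [19] to operators with zeros must therefore add a hypothesis or change the method.

Two questions remain open here. Our examples use harmonic weights, and we do not know whether every such flow also occurs for slower weights such as $\beta_n=(n+1)^{-1/2}$. Theorem 3.1 applies to runs that are not regular, but we have not classified their behaviour.
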